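# Fixed-Budget Best-Arm Identification with Arbitrarily Noisy Suboptimal Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for fixed-budget best-arm identification (BAI) with unequal reward variances deteriorate as the suboptimal arms get noisier. We ask whether they have to. For Gaussian arms they do not, except through one additive term whose size we determine. We give two algorithms that know none of the variances. With $K$ arms, budget $n$, and minimum gap $\Delta_{\min}$, `PesGreedy` errs with probability at most $\exp[4-n\Delta_{\min}^2/(100K\sigma_*^2)]+e^{-K}$. Here $\sigma_*^2$ is the variance of the best arm, and all other variances are arbitrary. `PesSH` has a gap-dependent bound that again involves only $\sigma_*^2$. We prove matching lower bounds, and find the exact leading constant of the minimax budget in the first case. It follows that a fixed budget can be smaller, by an unbounded factor, than the number of pulls that any fixed-confidence algorithm needs. Finally, for known variances, we characterize all achievable error bounds that depend on the best arm and its minimum gap, up to a constant factor in the budget.

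## 1 Introduction

In *fixed-budget best-arm identification (BAI)*, an agent distributes $n$ pulls over $K$ arms and then names the arm that it believes has the highest mean (Audibert et al., 2010). Lalitha et al. (2023) adapted sequential halving (`SH`, Karnin et al., 2013) to arms with different reward variances $\sigma_i^2$, by pulling noisy arms more often. The exponents in their bounds are of order

$$
\frac{n\Delta_{\min}^2}{\log_2K\,\sum_i\sigma_i^2}\quad(\texttt{SHVar},\text{ known variances}),
\qquad
\frac{n\Delta_{\min}^2}{K\sigma_{\max}^2\log_2K}\quad(\texttt{SHAdaVar},\text{ unknown variances}).
$$

The strongest later guarantee that we know of comes from the reduction of Balagopalan et al. (2026). For known variances, it reaches error $\delta$ with budget $\tilde O((H+K)\log(1/\delta))$, where

$$
H=\frac{\sigma_*^2}{\Delta_{\min}^2}+\sum_{i\ne i_*}\frac{\sigma_i^2}{\Delta_i^2}, \tag{1}
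$$

$i_*$ is the best arm, $\sigma_*^2$ is its variance, and $\Delta_i$ is the gap of arm $i$. This looks final, because every fixed-confidence algorithm needs $\Omega(H\log(1/\delta))$ expected pulls on every instance (Kaufmann et al., 2016).

All of these bounds charge the best arm for the noise of its competitors. *Is that charge necessary?* Think of one film that everybody likes, competing with many divisive films that are worse on average. As the variances of the divisive films grow, the bounds above become vacuous. `SH` and `SHVar` really do fail, because their last stage becomes a coin flip. Yet the agent is not required to learn that the divisive films are worse. It only has to avoid choosing them. The difficulty is to do so while still finding a divisive film when that film is the best.

We obtain the following results.

- **Only the best arm's variance matters.** Without knowing any variance, `PesGreedy` replaces $K\sigma_{\max}^2\log_2K$ by $O(K\sigma_*^2)$, at the cost of an additive $e^{-K}$ in the error (Theorem 3). `PesSH` replaces $H$ by $H_*=\sum_{i\ne i_*}\sigma_*^2/\Delta_i^2$, at the cost of an additive term that is polynomially small in $K$ (Theorem 4). The ratio $H/H_*$ is unbounded, and one extra comparison gives the better of the two complexities (Proposition 5).
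- **These bounds are tight.** Both additive terms are unavoidable. The minimax budget for instances with $\Delta_{\min}\ge\theta\sigma_*$ is $(2+o(1))K\theta^{-2}\log(1/\delta)$, whether the variances are equal and known or arbitrary and unknown. For instances with $H_*\le h$, it is $\Theta(h\log K\log(1/\delta))$ (Theorem 6 and Corollary 7).
- **A complete answer for known variances.** We describe every achievable family of error bounds that depend on which arm is best and on $\Delta_{\min}$. A greedy rule that subtracts a constant from each arm's rewards matches any algorithm with budget $n$, using $O(n+K)$ pulls (Theorem 8).

Section 2 fixes the notation and Section 3 describes the algorithms. Section 4 states the bounds, with full proofs in the appendices. Section 5 discusses earlier work and Section 6 lists open questions.

## 2 Setting

There are $K\ge2$ arms $\mathcal A=\{1,\dots,K\}$. Each pull of arm $i$ returns an independent reward from $\mathcal N(\mu_i,\sigma_i^2)$, where $\sigma_i>0$. The best arm $i_*=\arg\max_i\mu_i$ is unique. We write

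$$
\sigma_*=\sigma_{i_*},\quad \sigma_{\max}=\max_i\sigma_i,\quad \Delta_i=\mu_{i_*}-\mu_i,\quad \Delta_{\min}=\min_{i\ne i_*}\Delta_i,\quad H_*=\sum_{i\ne i_*}\frac{\sigma_*^2}{\Delta_i^2}.
$$

An algorithm with budget $n$ makes at most $n$ adaptive, possibly randomized pulls and returns an arm $\hat I$. Its *mistake probability* is $\mathbb P(\hat I\ne i_*)$.

Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. A random variable $Z$ with mean $\nu$ has *variance proxy* $s^2$ if $\mathbb E e^{\lambda(Z-\nu)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. The average of $t$ independent copies then deviates from $\nu$ by $x\ge0$ or more, in a given direction, with probability at most $\exp[-tx^2/(2s^2)]$.

## 3 Algorithms

Our algorithms rank arms by an unbiased estimate of $\mu_i-\kappa\sigma_i$, for a small $\kappa>0$. A suboptimal arm must then be overestimated by $\kappa$ of *its own* standard deviations merely to reach its true mean. The probability of this does not depend on its variance. The best arm gives up only $\kappa\sigma_*$ of its lead.

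### 3.1 Pessimistic Scores

Two pulls are enough to form such an estimate. To draw a *$\kappa$-score* of an arm, pull it twice, observe $Y$ and $Y'$, and output

$$
Z=\frac{Y+Y'}{2}-\kappa\,\frac{\sqrt\pi}{2}\,|Y-Y'| .
$$

**Lemma 1.** *A $\kappa$-score of arm $i$ has mean $\mu_i-\kappa\sigma_i$ and variance proxy $(1+\pi\kappa^2)\sigma_i^2/2$. For $\kappa\le1/2$, the proxy is at most $\sigma_i^2$.*

*Proof.* We can write $Z=\mu_i+\frac{\sigma_i}{\sqrt2}(G-\kappa\sqrt\pi\,|G'|)$ with $G$ and $G'$ independent standard normal variables. The mean follows from $\mathbb E|G'|=\sqrt{2/\pi}$. An $s$-Lipschitz function of a standard normal vector has variance proxy $s^2$ (Boucheron et al., 2013, Theorem 5.5). Here $s^2=(1+\pi\kappa^2)\sigma_i^2/2$. ∎

### 3.2 Greedy Allocation

Algorithm 1 is the explore-first greedy procedure of Li et al. (2023), with a different output rule. It can be run on any i.i.d. scores.

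> **Algorithm 1: `Greedy`.**
> **Input:** positive integers $m_1,\dots,m_K$ and $T$.
> 1. Draw $m_i$ scores of each arm $i$.
> 2. Repeat $2T$ times: draw one score of an arm whose average score so far is highest.
> 3. **Output** an arm that was drawn most often in step 2.

`PesGreedy` is Algorithm 1 run on $\kappa$-scores with all $m_i=m$. It makes $2Km+4T$ pulls. The next lemma is a finite-budget form of the boundary-crossing argument of Li et al. (2023).

**Lemma 2.** *Let the scores of each arm $j$ have mean $\nu_j$ and variance proxy $s_j^2$. Let arm $i$ and level $\ell$ satisfy $\nu_i>\ell>\max_{j\ne i}\nu_j$. Choose $0<r_j\le(\ell-\nu_j)^2/(2s_j^2)$ for all arms $j$, and let $r=\min_{j\ne i}r_j$. Then `Greedy` satisfies*

$$
\mathbb P(\hat I\ne i)\le \exp[-m_ir_i]+\exp\Big[-r\Big(\frac T2-\sum_{j\ne i}\frac1{r_j}\Big)\Big].
$$

*Proof.* Generate an infinite sequence of scores for each arm in advance. Let $\bar Z_j(t)$ be the average of the first $t$ scores of arm $j$.

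Let $E$ be the event that $\bar Z_i(t)>\ell$ for all $t\ge m_i$. For $\lambda=(\nu_i-\ell)/s_i^2$, the process $\exp[\lambda t(\nu_i-\bar Z_i(t))-\lambda^2s_i^2t/2]$ is a nonnegative supermartingale started at $1$. It is at least $e^{tr_i}$ whenever $\bar Z_i(t)\le\ell$. By Ville's maximal inequality, $E$ fails with probability at most $e^{-m_ir_i}$.

For $j\ne i$, let $\tau_j$ be the number of consecutive values $t=m_j,m_j+1,\dots$ for which $\bar Z_j(t)>\ell$. On $E$, every arm chosen in step 2 has an average above $\ell$, so arm $j$ is chosen at most $\tau_j$ times. Hence, if $E$ holds and $\sum_{j\ne i}\tau_j<T$, arm $i$ gets more than half of the $2T$ draws and is returned.

The $\tau_j$ are independent. For each integer $u\ge1$,

$$
\mathbb P(\tau_j\ge u)\le\mathbb P(\bar Z_j(m_j+u-1)>\ell)\le e^{-ur_j}.
$$

So $\tau_j$ is stochastically dominated by an exponential variable with rate $r_j$. Therefore $\mathbb Ee^{r\tau_j/2}\le(1-r/(2r_j))^{-1}\le e^{r/r_j}$, where we use $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$. Markov's inequality for $\exp[\frac r2\sum_{j\ne i}\tau_j]$ gives the second term. ∎

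### 3.3 Sequential Halving

To benefit from large gaps, we run sequential halving on scores. The penalty changes from stage to stage. The last stages receive extra budget, because only a few lucky arms are needed to eliminate the best arm there. Let $M=\lceil\log_2K\rceil$ and $k_s=\lceil K/2^{s-1}\rceil$.

> **Algorithm 2: `PesSH`.**
> **Input:** budget $n$ and parameter $L$.
> 1. Let $\mathcal A_1=\mathcal A$.
> 2. For $s=1,\dots,M$:
>    - Let $N_s=\Big\lceil\frac{n}{6k_s}\Big(\frac1M+\frac1{k_s}\Big)\Big\rceil$ and $\kappa_s=\sqrt{\frac{8(2k_s+L)}{k_sN_s}}$.
>    - Draw $N_s$ fresh $\kappa_s$-scores of each of the $k_s$ arms in $\mathcal A_s$.
>    - Let $\mathcal A_{s+1}$ be the $\lceil k_s/2\rceil$ arms with the highest averages of these scores.
> 3. **Output** the only arm in $\mathcal A_{M+1}$.

## 4 Analysis

Sections 4.1 and 4.2 bound the mistake probabilities of the two algorithms. Section 4.3 shows that the bounds cannot be improved. Section 4.4 determines what else is achievable when the variances are known.

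### 4.1 Error Bound of `PesGreedy`

**Theorem 3.** *Let $L\ge K$, $T\ge32L$, and $\kappa=\sqrt{8L/T}$. For every $x\in[0,\Delta_{\min})$, `PesGreedy` satisfies*

$$
\mathbb P(\hat I\ne i_*)\le\exp\Big[-\frac{m}{1+\pi\kappa^2}\Big(\frac{\Delta_{\min}-x}{\sigma_*}-\kappa\Big)_+^2\Big]+\exp\Big[-L-\frac{Tx^2}{4\sigma_{\max}^2}\Big]. \tag{2}
$$

*In particular, let $n\ge192K$, $m=\lfloor n/(6K)\rfloor$, $T=Km$, and $L=K$. Then `PesGreedy` makes at most $n$ pulls, and*

$$
\mathbb P(\hat I\ne i_*)\le\exp\Big[4-\frac{n\Delta_{\min}^2}{100K\sigma_*^2}\Big]+\exp\Big[-K-\frac{n\Delta_{\min}^2}{100\sigma_{\max}^2}\Big]. \tag{3}
$$

*Proof.* See Appendix A. We apply Lemma 2 with the level placed $x$ above the second-highest mean. ∎

The tuning in (3) uses only $n$ and $K$. The second term is at most $e^{-K}$, however noisy the suboptimal arms are. So for $2e^{-K}\le\delta\le1/2$, a budget of $O(K+K\sigma_*^2\Delta_{\min}^{-2}\log(1/\delta))$ gives error $\delta$. For smaller $\delta$, the largest variance enters once, rather than $K$ times: $K\sigma_*^2$ becomes $K\sigma_*^2+\sigma_{\max}^2$.

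### 4.2 Error Bound of `PesSH`

**Theorem 4.** *Let $L\ge2M$ and $n\ge192M(2K+L)$. Then `PesSH` makes at most $n$ pulls. If also $n\ge2304\,LH_*$, then*

$$
\mathbb P(\hat I\ne i_*)\le\exp\Big[-\frac{n}{576\,H_*\lceil\log_2K\rceil}\Big]+e^{-L}.
$$

*Proof.* See Appendix B. If the best arm performs typically in a stage, it can be eliminated only when a quarter of the remaining arms score above their own true means. ∎

With $L=cM$ for a constant $c\ge2$, the additive term is at most $K^{-c}$. Apart from that term, the bound has the form that one would get for `SH` if *every* arm had variance $\sigma_*^2$.

When the best arm is the noisy one, $H$ can be smaller than $H_*$. We can have both guarantees by letting the outputs of two algorithms meet in a final comparison.

**Proposition 5.** *Run two algorithms with mistake probabilities $p$ and $p'$. Draw $N$ fresh $\kappa$-scores of each returned arm, with $\kappa=\sqrt{2L/N}$, and output the arm with the higher average. If $N\ge32L\max\{1,\sigma_*^2/\Delta_{\min}^2\}$, then*

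$$
\mathbb P(\hat I\ne i_*)\le\min\{p,p'\}+\exp\Big[-\frac{N\Delta_{\min}^2}{32\sigma_*^2}\Big]+\exp\Big[-L-\frac N{8H}\Big].
$$

*Proof.* See Appendix C. ∎

Note that $\sigma_*^2/\Delta_{\min}^2\le\min\{H,H_*\}$. For known variances, split the budget equally among `PesSH`, the algorithm of Balagopalan et al. (2026), and the final comparison, and take $L=2M+c\log n$. The combination keeps the $\tilde O((H+K)\log(1/\delta))$ guarantee for every $\delta$. It also has error $O(n^{-c})$ as soon as $n$ exceeds $\tilde O(H_*+K)$.

### 4.3 Lower Bounds

The lower bounds below hold even for algorithms that know the variances and the parameters $\theta$ and $h$. The last one concerns the tempting common refinement of $H$ and $H_*$,

$$
H_\wedge=\frac{\sigma_*^2}{\Delta_{\min}^2}+\sum_{i\ne i_*}\frac{\min\{\sigma_i^2,\sigma_*^2\}}{\Delta_i^2}.
$$

**Theorem 6.** *Fix any algorithm with budget $n$, and any $\theta,h,\Delta>0$.*

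*(a) For any variances, some instance with $\Delta_{\min}=\theta\sigma_*$ has mistake probability at least*
$$\frac14\exp\Big[-\frac{n\theta^2}{2(K-1)}\Big].$$

*(b) Take an instance with best arm $j$, unique second-best arm $i$, and $\mu_j-\mu_i=\theta\sigma_j$. Suppose that the algorithm returns $j$ with probability at least $1/2$. If the mean of arm $j$ is lowered to $\mu_i-\Delta$, the mistake probability is at least*
$$\frac14\exp\Big[-2n\theta^2-\frac{2n\Delta^2}{\sigma_j^2}\Big].$$

*(c) For $\sigma_j=4^j$, some instance with $H_*\le h$ has mistake probability at least*
$$\frac14\exp\Big[-\frac{8n}{3h\log_2K}\Big].$$

*(d) For $\sigma_j=4^j$, some instance with $H_\wedge\le h$ has mistake probability at least*
$$\frac14\exp\Big[-\frac{8n}{3h(K-1)}\Big].$$

*Proof.* See Appendix D. In (c) and (d), the arms noisier than the best arm are lowered by an amount that is large relative to $\sigma_*$ and small relative to their own noise. ∎

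Parts (a) and (c) match the first terms in (3) and Theorem 4.

Part (b) shows that the second terms are also needed. Suppose that an algorithm succeeds with probability at least $1/2$ whenever $n\ge CK\sigma_*^2/\Delta_{\min}^2$. Take $\theta^2=CK/n$ and place all arms other than $i$ and $j$ far below them. Then the algorithm errs with probability at least $\frac14\exp[-2CK-2n\Delta^2/\sigma_j^2]$ on an instance with best arm $i$ and gap $\Delta$, however small $\sigma_i$ is. This is the second term in (3), up to constants. Likewise, suppose that success with probability $1/2$ is guaranteed whenever $n\ge CLH_*$. Taking $\theta^2=2CL/n$ and $\sigma_j\to\infty$, we get a lower bound that tends to $\frac14e^{-4CL}$, on instances with arbitrarily small $H_*$.

Part (d) marks the limit of the phenomenon. The smaller of the two sums $H$ and $H_*$ is attainable up to logarithmic factors. Taking the minimum term by term costs a factor of order $K$.

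**Corollary 7.** *Define the minimax budget of a class of instances as the least $n$ for which some algorithm has mistake probability at most $\delta$ on the whole class.*

*(a) For $\theta\in(0,1]$, the class $\{\Delta_{\min}\ge\theta\sigma_*\}$ has minimax budget $(2+o(1))K\theta^{-2}\log(1/\delta)$ as $K\to\infty$ and $\delta\to0$, at any relative rates. This holds when the variances are unknown and unrestricted, and also when they are fixed to any known values.*

*(b) For $h\ge K$ and $\delta\le1/16$, the class $\{H_*\le h\}$ with unrestricted variances has minimax budget $\Theta(h\log K\log(1/\delta))$.*

*Proof.* See Appendix E. ∎

### 4.4 All Achievable Error Bounds for Known Variances

The bound of `SHVar` and bound (3) protect the arms in different ways. We now find all the possibilities. Fix known variances. The *error curve* of arm $i$ under an algorithm is the nonincreasing function

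$$
e_i(\Delta)=\sup\Big\{\mathbb P_\mu(\hat I\ne i):\ \mu_i\ge\max_{j\ne i}\mu_j+\Delta\Big\},\qquad\Delta>0 .
$$

A *plan* for budget $n$ gives each arm a share $n_j\ge0$ and a threshold $\epsilon_j\in[0,\infty]$, such that

$$
\sum_jn_j\le2n,\qquad\text{and}\qquad \sigma_j^2/\epsilon_j^2\le n_j\ \text{ for all but at most one arm }j.
$$

With the convention $\min\emptyset=\infty$, the plan's exponents are

$$
F_i(\Delta)=\min_{j\ne i:\ \epsilon_j<\infty}\ (\Delta+\epsilon_j)^2\min\Big\{\frac{n_i}{\sigma_i^2},\frac n{\sigma_j^2}\Big\}.
$$

To execute a plan, discard the arms with $\epsilon_j=\infty$. Run `Greedy` on the others with $m_j=\lfloor128n_j\rfloor+1$ and $T=384n$, where a score of arm $j$ is one reward minus $\epsilon_j/2$. This takes at most $1024n+K$ pulls.

**Theorem 8.**

*(a) Executing a plan gives $e_i(\Delta)\le\exp[-2F_i(\Delta)]$ whenever $\Delta\ge\epsilon_i$ and $F_i(\Delta)\ge1$.*

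*(b) For every algorithm with budget $n$, there is a plan for budget $n$ with the following property. Whenever the algorithm has $e_i(\Delta)\le1/16$, we have $\Delta\ge\epsilon_i$, $F_i(\Delta)\ge1$, and $e_i(\Delta)\ge\exp[-2F_i(\Delta)]$.*

*So for every algorithm with budget $n$, one version of `Greedy` with budget $1024n+K$ is at least as good, simultaneously for all $i$ and $\Delta$ with $e_i(\Delta)\le1/16$.*

*Proof.* See Appendix F. ∎

The theorem shows where a sum of variances comes from. Competitors enter $F_i$ only one at a time. A sum appears only in the constraints on the plan, and there each variance is divided by that arm's own squared threshold. It becomes $\sum_j\sigma_j^2$ when all arms are given the same threshold.

For example, let $V=\sum_j\sigma_j^2$, $n_j=n\max\{1/K,\sigma_j^2/V\}$, and $\epsilon_j=\sigma_j/\sqrt{n_j}$. Then $n\epsilon_j^2/\sigma_j^2\ge V/\sigma_{\max}^2$ for all $j$, and so

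$$
F_i(\Delta)\ge\min\Big\{\frac{n\Delta^2}{\min\{K\sigma_i^2,V\}},\ \frac{V+n\Delta^2}{\sigma_{\max}^2}\Big\}\ge\frac{n\Delta^2}{V}.
$$

Up to a universal constant, this plan improves the exponent of `SHVar` by a factor of $\log_2K$ for all variances. It gains more when the best arm is quiet and many others are noisy.

## 5 Related Work

Fixed-budget BAI with unequal variances was studied by Gabillon et al. (2011), Faella et al. (2020), Lalitha et al. (2023), and Balagopalan et al. (2026). The fixed-confidence problem was studied by Lu et al. (2021), Zhou and Tian (2022), and Jourdan et al. (2023). The complexities in these works grow with the variances of suboptimal arms. Our results do not contradict the known lower bounds. A fixed-confidence algorithm must certify its answer, and a worst-case bound at a common gap must also cover instances whose best arm is noisy. Katz-Samuels and Jamieson (2020) showed that dropping certification helps when there are many good arms. Our saving occurs with a unique best arm.

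The closest idea to ours is the sample variance penalization of Maurer and Pontil (2009), whose leading excess-risk term involves only the variance of the best hypothesis. The same effect underlies pessimism in offline learning (Jin et al., 2021; Xiao et al., 2021). In our setting, uniform sampling with lower confidence bounds and a union bound gives a budget of order $K(1+\sigma_*^2/\Delta_{\min}^2)\log(K/\delta)$. We regard that observation as known. What we add is the adaptive sampling that yields the optimal constant and the dependence on all gaps, the lower bounds, and Theorem 8. Our score is a two-sample version of the mean–Gini criterion (Yitzhaki, 1982).

Li et al. (2023) introduced the boundary-crossing analysis of greedy sampling. They proved that $O(K)$ pulls suffice when the gap is fixed and all variances are bounded. Our halving analysis follows Karnin et al. (2013), with a counting argument in the style of Zhao et al. (2023).

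A factor of $\log K$ is known to be the price of not knowing the complexity of the instance (Carpentier and Locatelli, 2016; Goldberger, 2026). The proof of Theorem 6(c) uses their device of a harmonic sum over alternatives. Our bound differs in that it holds when $h$ is known. With equal variances and known complexity, UCB-E has no such factor in its exponent (Audibert et al., 2010).

Trade-offs between guarantees for different arms were characterized for cumulative regret by Lattimore (2015). A recent preprint (arXiv:2612.46213) studies such trade-offs in BAI when some arms are favored by a prediction. Theorem 8 concerns entire error curves, at finite budgets and for arbitrary variances.

## 6 Conclusions

With a fixed budget, the cost of finding the best arm can be made to depend on that arm's variance alone. Arbitrarily noisy competitors add only a small term to the mistake probability. This term is $e^{-\Theta(K)}$ for bounds based on the minimum gap, and $K^{-\Theta(1)}$ for bounds that adapt to all gaps.

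Several questions remain. We did not optimize constants outside Corollary 7(a), and we have not evaluated the algorithms empirically. Our results assume Gaussian rewards, although Theorems 3 and 4 use this only through Lemma 1. Theorem 6(c) and (d) use widely spread variances, and we do not know the exact answer when their ratios are bounded. Finally, Theorem 8 covers bounds in terms of the minimum gap, and an analogue for all gaps is open.

## A Proof of Theorem 3

Order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. The condition $T\ge32L$ gives $\kappa\le1/2$. If $\Delta_{\min}-x\le\kappa\sigma_*$, the first term of (2) equals $1$ and there is nothing to prove.

Otherwise, apply Lemma 2 with $i=1$ and $\ell=\mu_2+x$. By Lemma 1, $\nu_1-\ell=\Delta_{\min}-x-\kappa\sigma_*$, and $\ell-\nu_j\ge x+\kappa\sigma_j$ for $j\ne1$. So we may take

$$
r_1=\frac1{1+\pi\kappa^2}\Big(\frac{\Delta_{\min}-x}{\sigma_*}-\kappa\Big)^2,
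\qquad
r_j=r=\frac12\Big(\kappa^2+\frac{x^2}{\sigma_{\max}^2}\Big)\quad(j\ne1).
$$

The second exponent in Lemma 2 is then

$$
-\frac{rT}2+K-1\le-2L-\frac{Tx^2}{4\sigma_{\max}^2}+K .
$$

Since $L\ge K$, this proves (2).

For (3), we have $m\ge32$, so $T\ge32L$ and $\kappa^2=8/m$. The number of pulls is $6Km\le n$. Take $x=\Delta_{\min}/2$. Using $1+\pi\kappa^2\le2$ and $(a-\kappa)_+^2\ge a^2/2-\kappa^2$ for $a\ge0$, the bound in (2) is at most

$$
\exp\Big[4-\frac{m\Delta_{\min}^2}{16\sigma_*^2}\Big]+\exp\Big[-K-\frac{Km\Delta_{\min}^2}{16\sigma_{\max}^2}\Big].
$$

Finally, $m\ge\frac{32}{33}\cdot\frac n{6K}$, so $m/16\ge n/(100K)$. ∎

## B Proof of Theorem 4

Order the arms as in Appendix A. We have $k_{s+1}=\lceil k_s/2\rceil$, $k_M=2$, and $k_s>2^{M-s}$. Hence $\sum_{s\le M}1/k_s\le3/2$ and $\sum_{s\le M}k_s\le2K+M\le3K$. The number of pulls is

$$
2\sum_{s\le M}k_sN_s\le\frac n3\Big(1+\frac32\Big)+6K\le n .
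$$

**Stage complexities.** Define

$$
u_s=\lceil k_s/4\rceil=k_{s+2},\qquad\theta_s=\Delta_{u_s+1}/\sigma_*,\qquad h_s=k_s/\theta_s^2 .
$$

We claim that

$$
\sum_{s\le M}h_s\le12H_* . \tag{4}
$$

Let $a_u=\sigma_*^2/\Delta_{u+1}^2$ for $1\le u\le K-1$. This sequence is nonincreasing and sums to $H_*$, and $h_s\le4u_sa_{u_s}$. At most two stages have $u_s=1$. In every other stage, $u_s-u_{s+1}=\lfloor u_s/2\rfloor\ge u_s/3$, so

$$
u_sa_{u_s}\le3\sum_{u_{s+1}<u\le u_s}a_u .
$$

These ranges of $u$ are disjoint and omit $u=1$. Therefore $\sum_su_sa_{u_s}\le3H_*$, which proves (4).

**Size of the penalty.** The definition of $N_s$ gives

$$
\kappa_s^2\le\frac{48(2k_s+L)}{n(1/M+1/k_s)} .
$$

This is at most $48M(2K+L)/n\le1/4$. So the scores of arm $j$ have variance proxy $\sigma_j^2$, by Lemma 1. Also, $L\ge2M$ implies $2k_s+L\le Lk_s(1/M+1/k_s)$. Using $n\ge2304LH_*$ and $h_s\le12H_*$, we get

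$$
\kappa_s^2\le\frac{48Lk_s}{n}\le\frac{k_s}{48H_*}\le\frac{\theta_s^2}4 .
$$

**One stage.** Condition on the history before stage $s$, suppose that $1\in\mathcal A_s$, and let $\ell=\mu_{u_s+1}$. The mean score of arm $1$ exceeds $\ell$ by $(\theta_s-\kappa_s)\sigma_*\ge\theta_s\sigma_*/2$. So its average score is at most $\ell$ with probability at most

$$
\exp[-N_s\theta_s^2/8]\le\exp[-n/(48Mh_s)] . \tag{5}
$$

Now suppose that the average of arm $1$ exceeds $\ell$ and the arm is eliminated anyway. Then at least $k_s/2$ other arms have averages above $\ell$. At most $u_s-1<k_s/4$ of them lie in $\{2,\dots,u_s\}$. So more than $k_s/4$ of them have $\mu_j\le\ell$, and thus have an average score above their own mean $\mu_j$.

Each arm does this with probability at most $\exp[-N_s\kappa_s^2/2]$, independently of the other arms. A union bound over subsets of $\mathcal A_s$ bounds the probability of this case by

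$$
2^{k_s}\exp[-k_sN_s\kappa_s^2/8]=2^{k_s}e^{-2k_s-L}\le e^{-k_s-L}. \tag{6}
$$

**Sum over stages.** The $k_s$ are distinct integers, each at least $2$, so the terms (6) sum to at most $e^{-L}$.

Write (5) as $e^{-yz_s}$, where $y=n/(576MH_*)\ge1$ and $z_s=12H_*/h_s\ge1$. Since $e^{y(z_s-1)}\ge z_s$, we have $e^{-yz_s}\le e^{-y}/z_s$. By (4), $\sum_s1/z_s\le1$. So the terms (5) sum to at most $e^{-y}$. ∎

## C Proof of Proposition 5

Both algorithms miss $i_*$ with probability at most $\min\{p,p'\}$. Otherwise, a mistake requires $i_*$ to lose the comparison to some $j\ne i_*$. Condition on $j$ and let $\ell=\mu_j+\Delta_j/2$.

The assumption on $N$ gives $\kappa\le1/4$ and $\kappa\sigma_*\le\Delta_{\min}/4$. So the mean score of $i_*$ exceeds $\ell$ by at least $\Delta_{\min}/4$. Its average is at most $\ell$ with probability at most $\exp[-N\Delta_{\min}^2/(32\sigma_*^2)]$.

The average of arm $j$ is at least $\ell$ with probability at most

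$$
\exp\Big[-\frac{N(\kappa\sigma_j+\Delta_j/2)^2}{2\sigma_j^2}\Big]\le\exp\Big[-L-\frac{N\Delta_j^2}{8\sigma_j^2}\Big].
$$

The claim follows from $\sigma_j^2/\Delta_j^2\le H$. ∎

## D Proof of Theorem 6

Let $W_j$ be the number of pulls of arm $j$. For mean vectors $\mu$ and $\mu'$ with the same variances, define

$$
D(\mu,\mu')=\sum_j\mathbb E_\mu[W_j]\,\frac{(\mu_j-\mu_j')^2}{2\sigma_j^2}.
$$

By Lemma 1 of Kaufmann et al. (2016), $D(\mu,\mu')\ge\mathrm{kl}(\mathbb P_\mu(E),\mathbb P_{\mu'}(E))$ for every event $E$ determined by the run, where $\mathrm{kl}$ is the binary relative entropy. The binary entropy is at most $\log2$, so

$$
D(\mu,\mu')\ge\mathbb P_\mu(E)\log\frac1{\mathbb P_{\mu'}(E)}-\log2 . \tag{7}
$$

In particular,

$$
\mathbb P_\mu(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_{\mu'}(E)\ge\tfrac14e^{-2D(\mu,\mu')}. \tag{8}
$$

Let $\mathbb P_0$ be the law of the run when all means are zero, and let $w_j=\mathbb E_0[W_j]$. Then $\sum_jw_j\le n$. Call arm $j$ *favored* if $\mathbb P_0(\hat I=j)>1/2$. At most one arm is favored.

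**(a)** Let instance $i$ have mean $\theta\sigma_i$ at arm $i$ and mean zero elsewhere. Let $q$ be the largest mistake probability over these $K$ instances. By (7),

$$
w_i\theta^2/2\ge\mathbb P_0(\hat I\ne i)\log(1/q)-\log2 .
$$

Summing over $i$ gives $n\theta^2/2\ge(K-1)\log(1/q)-K\log2\ge(K-1)\log(1/(4q))$.

**(b)** Apply (8) to $E=\{\hat I=j\}$. Only the mean of arm $j$ changes, and it changes by $\theta\sigma_j+\Delta$. So $2D\le n(\theta+\Delta/\sigma_j)^2\le2n\theta^2+2n\Delta^2/\sigma_j^2$.

**(c) and (d)** For numbers $\theta_i>0$ chosen below, define instance $\mu^{(i)}$ by

$$
\mu_j^{(i)}=\begin{cases}0,&j<i,\\ \theta_i\sigma_i,&j=i,\\ -2^{j-i}\theta_i\sigma_i,&j>i.\end{cases}
$$

Its best arm is $i$. Since $\sigma_j^2/\sigma_i^2=16^{j-i}$, it satisfies

$$
H_*\le\frac{i-1+1/3}{\theta_i^2}\le\frac i{\theta_i^2},
\qquad
H_\wedge\le\frac{1+1/15+1/3}{\theta_i^2}\le\frac2{\theta_i^2}.
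$$

Moreover, $2D(0,\mu^{(i)})=\theta_i^2\tilde w_i$, where $\tilde w_i=\sum_{j\ge i}4^{i-j}w_j$. These numbers satisfy $\sum_i\tilde w_i\le4n/3$.

Let $q$ be the largest mistake probability over the $K$ instances. We may assume that $q<1/4$. By (8), $\tilde w_i\ge\theta_i^{-2}\log(1/(4q))$ for every arm $i$ that is not favored. Hence

$$
\frac{4n}3\ge\log\frac1{4q}\sum_{i\text{ not favored}}\theta_i^{-2}. \tag{9}
$$

For (c), take $\theta_i^2=i/h$. The sum in (9) is at least $h\sum_{i=2}^K1/i\ge\frac h2\log_2K$. The last step uses $1/i\ge\frac12\log_2\frac i{i-1}$, which holds because $(i/(i-1))^i\le4$ for $i\ge2$.

For (d), take $\theta_i^2=2/h$. The sum in (9) is at least $h(K-1)/2$. Solving (9) for $q$ gives both claims. ∎

## E Proof of Corollary 7

**(a)** For any fixed variances, Theorem 6(a) gives $n\ge2(K-1)\theta^{-2}\log(1/(4\delta))$.

For the upper bound, fix $\eta\in(0,1/2]$ and run `PesGreedy` with

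$$
L=\max\Big\{K,\log\frac2\delta\Big\},\qquad
T=\Big\lceil\frac{8L}{\eta^2\theta^2}\Big\rceil,\qquad
m=\Big\lceil\frac{1+\pi\eta^2}{(1-\eta)^2\theta^2}\log\frac2\delta\Big\rceil .
$$

Then $T\ge32L$ and $\kappa\le\eta\theta\le\eta$. With $x=0$, both terms of (2) are at most $\delta/2$. As $K\to\infty$ and $\delta\to0$, we have $L=o(K\log(1/\delta))$. So the number of pulls is

$$
2Km+4T=\Big(\frac{2(1+\pi\eta^2)}{(1-\eta)^2}+o(1)\Big)\frac K{\theta^2}\log\frac1\delta .
$$

The claim follows because $\eta$ can be arbitrarily small.

**(b)** Theorem 6(c) gives $n\ge\frac38h\log_2K\log\frac1{4\delta}\ge\frac3{16}h\log_2K\log\frac1\delta$.

For the upper bound, run `PesSH` with $L=M\log(2/\delta)$ and $n=\lceil2304\,hL\rceil$. Since $M\le K\le h$ and $\log(2/\delta)\ge2$, all conditions of Theorem 4 hold. Both terms of its bound are at most $\delta/2$. ∎

## F Proof of Theorem 8

**(a)** Fix $i$ and $\Delta\ge\epsilon_i$ with $F=F_i(\Delta)\ge1$. Fix an instance in which arm $i$ leads by at least $\Delta$. Arm $i$ is not discarded, and if all other arms are, there is no mistake. Otherwise, let $j$ range over the other remaining arms, and put $d_j=\Delta+\epsilon_j$ and $d=\min_jd_j$. The mean scores satisfy

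$$
\nu_i-\nu_j\ge\Delta-\epsilon_i/2+\epsilon_j/2\ge d_j/2 .
$$

So Lemma 2 applies with $\ell=\nu_i-d/4$, $r_i=d^2/(32\sigma_i^2)$, and $r_j=d_j^2/(32\sigma_j^2)$. By the definition of $F$,

$$
m_ir_i\ge\frac{4n_id^2}{\sigma_i^2}\ge4F,
\qquad
r_j\ge\frac F{32n}\ \text{ for all }j .
$$

All but at most one arm $j$ have $1/r_j\le32\sigma_j^2/\epsilon_j^2\le32n_j$. The exceptional arm has $1/r_j\le32n/F\le32n$. Thus $\sum_j1/r_j\le96n$, and $T/2-\sum_j1/r_j\ge96n$. Lemma 2 bounds the mistake probability by $e^{-4F}+e^{-3F}\le e^{-2F}$.

**(b)** We use $w_j$ and the notion of a favored arm from Appendix D. Define

$$
\epsilon_j=\inf\{\Delta>0:e_j(\Delta)\le1/16\},
\qquad
n_j=\begin{cases}n,&j\text{ is favored},\\ w_j,&\text{otherwise},\end{cases}
$$

with $\inf\emptyset=\infty$. Then $\sum_jn_j\le2n$.

Fix $i$ and $\Delta$ with $e_i(\Delta)\le1/16$, so that $\Delta\ge\epsilon_i$. Let $R=\log(1/e_i(\Delta))\ge\log16$. Suppose that arm $i$ leads by $\Delta$ under $\mu'$, and that $\mathbb P_\mu(\hat I\ne i)\ge1/2$. Then (8) gives $R\le2D(\mu,\mu')+\log4$. Since $\log4\le R/2$,

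$$
R\le4D(\mu,\mu') . \tag{10}
$$

We apply (10) in two ways.

First, suppose that $i$ is not favored. Take $\mu=0$, and let $\mu'$ equal $\Delta$ at arm $i$ and zero elsewhere. This gives

$$
R\le2n_i\Delta^2/\sigma_i^2 . \tag{11}
$$

Because $R\ge2$, it follows that $\sigma_i^2\le n_i\Delta^2$. This holds for every $\Delta>\epsilon_i$, so $\sigma_i^2/\epsilon_i^2\le n_i$ for every arm that is not favored and has a finite threshold. The same inequality is trivial when $\epsilon_i=\infty$. So we have defined a plan.

Second, take any $j\ne i$ with $\epsilon_j<\infty$, and any $\Delta'>\epsilon_j$. Let $\mu'$ equal $\Delta$ at arm $i$, zero at arm $j$, and $-\Delta'$ elsewhere. Obtain $\mu$ from $\mu'$ either by raising arm $j$ by $\Delta+\Delta'$, or by lowering arm $i$ by $\Delta+\Delta'$. In both cases arm $j$ leads by $\Delta'$ under $\mu$, so $\mathbb P_\mu(\hat I\ne i)\ge15/16$. Apply (10) to both choices and let $\Delta'\downarrow\epsilon_j$. This gives

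$$
R\le\frac{2n(\Delta+\epsilon_j)^2}{\max\{\sigma_i^2,\sigma_j^2\}} . \tag{12}
$$

For each such $j$, inequality (12) gives $R\le2n(\Delta+\epsilon_j)^2/\sigma_j^2$. We also have $R\le2n_i(\Delta+\epsilon_j)^2/\sigma_i^2$, by (12) if $i$ is favored and by (11) otherwise. Hence $R\le2F_i(\Delta)$. This yields both $e_i(\Delta)\ge\exp[-2F_i(\Delta)]$ and $F_i(\Delta)\ge\log4>1$. ∎
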